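# One polynomial for all the knots: a short proof of the seasonal-trend representer theorem on the sphere

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of Guillemet's representer theorem for the decomposition of a spatio-temporal spherical field into a trend and a seasonal part. The setting is the original one: a total-variation penalty built on two invertible, self-adjoint, separable operators, $n$ linearly independent weak\*-continuous measurements, and a non-negative, proper, convex, lower semi-continuous cost. The solution set is then non-empty and is the weak\* closed convex hull of its extremal points, each of which is a pair of splines with at most $n$ knots in total. We label the points of both domains injectively by real numbers and show that the labels of the knots are roots of a single non-zero polynomial of degree at most $n$. Discreteness and the bound on the number of knots thus come from one computation. Beyond basic integration, the proof uses only the theorems of Riesz, Banach–Alaoglu and Krein–Milman.

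## 1 Introduction

An oceanographer has $N$ buoys, each of which has reported a temperature on $M$ dates. She wants to explain this table $\mathbf Y$ by a long-term drift $F$ on $\mathbb S^2\times\mathbb R$ and a yearly cycle $G$ on $\mathbb S^2\times\mathbb S^1$. Following [Gui22], she minimizes

$$(F,G)\mapsto C\big(\mathbf Y,\mathbf\Phi(F,G)\big)+\lambda\alpha\|\mathcal D_tF\|_{TV}+\lambda\beta\|\mathcal D_sG\|_{TV},\tag{1.1}$$

where $\mathbf\Phi$ models the buoys, $C$ measures the misfit, and $\mathcal D_t,\mathcal D_s$ are differential operators. Her search space has infinite dimension. Yet, under the assumptions listed in the abstract, the representer theorem [Gui22, Theorem 6.6] tells her that solutions exist and that every extremal one is made of at most $n=NM$ Green's functions. If she asks why, the literature offers two kinds of answer.

The first is geometric. Dubins' theorem [Dub62] writes an extremal solution as a combination of $n+1$ extremal points of a ball. A further argument lowers $n+1$ to $n$, and one must then find the extremal points of the ball. This approach is developed in [Boy+19] and, for products of Banach spaces, in [UA22]; see [BC20; Duv21] for related abstract results. The proof in [Gui22] also goes through the ball. It quotes an abstract representer theorem from [Sim20], states the extremal points of the ball of measures without proof, and determines those of the product ball. A seasonal-trend theorem on the real line, which allows operators with null spaces, was later given in [Fag25].

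The second answer is the shortest earlier one that we know. It goes back to [FJ75] and is used for [UFW17, Theorem 7]; a self-contained version for positive measures is in [Pin16]. It has two stages.

1. If an extremal measure charged $n+1$ disjoint sets, one could reweight these pieces without changing the measurements, and reach a contradiction.
2. A measure that charges no $n+1$ disjoint sets is a sum of at most $n$ Dirac masses. This takes a separate argument, through a maximal partition into atoms or through the support of the measure (see [Pin16, Theorem 1 and Proposition 9]).

We give a direct argument with a single stage.

## 2 Contributions

The theorem is Guillemet's, and our contribution is its proof. First, we view the pair $(\mathcal D_tF,\mathcal D_sG)$ as one measure $\mu$ on the disjoint union of the two domains. This routine change of variables removes the need for any lemma about product spaces.

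Secondly, and this is the main point, we reweight $\mu$ by a function that is known in advance to have at most $n$ zeros. It is $u=P\circ\theta$, where $\theta$ is a fixed injective Borel function and $P\neq0$ is a polynomial of degree at most $n$. As $P$ has $n+1$ coefficients, it can be chosen so that the $n$ measurements of $u\mu$ vanish. Extremality then gives

$$u\mu=0,$$

and this equation already says that $\mu$ is a sum of at most $n$ Dirac masses.

Compared with the geometric proofs, we need no form of Dubins' theorem, no passage from $n+1$ to $n$, and no extremal point of any ball. Compared with the two-stage proof, we keep the linear algebra of the first stage, while the disjoint sets, the contradiction and the whole second stage disappear. The only cost is the explicit formula for $\theta$ in Lemma 5.2.

The ingredients are classical. Testing extremality with $(1\pm u)\mu$ is the device of Douglas [Dou64], and the two-stage proof is the case where $u$ is a step function. The function $\theta$ is, up to a factor, Szpilrajn's (Marczewski's) characteristic function of a sequence of sets [Szp38]. Finding nodes as roots of a polynomial is familiar from Prony's method, Gaussian quadrature and Chebyshev systems [KS66]. The compactness argument for existence is the usual one. What we have not seen elsewhere is the choice $u=P\circ\theta$ in a proof of a representer theorem.

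## 3 Classical spaces and classical tools

Let $X$ be a locally compact Hausdorff space with a countable base. We write $C_0(X)$ for the real continuous functions vanishing at infinity, and $\mathcal M(X)$ for the finite signed Borel measures, with norm $\|\mu\|_{TV}=|\mu|(X)$. If $u$ is a bounded Borel function, the measure $u\mu:B\mapsto\int_Bu\,d\mu$ belongs to $\mathcal M(X)$, and

$$\|u\mu\|_{TV}=\int_X|u|\,d|\mu|.\tag{3.1}$$

We quote three textbook results [Rud87, Chapter 6; Rud91, Chapter 3].

- **Riesz.** The pairing $\int h\,d\mu$ identifies $\mathcal M(X)$ isometrically with the dual of $C_0(X)$.
- **Banach–Alaoglu.** Closed balls in the dual of a normed space are weak\* compact.
- **Krein–Milman.** A non-empty, convex, weak\* compact subset of such a dual is the weak\* closed convex hull of its extremal points.

## 4 The operators and the search space

This section only recalls the definitions of [Gui22, Chapters 4 and 5]. Put $X_t=\mathbb S^2\times\mathbb R$ and $X_s=\mathbb S^2\times\mathbb S^1$. The letters $\mathcal S$ and $\mathcal S'$ denote Schwartz functions and tempered distributions.

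▶ **Definition 4.1.** A *spline-admissible trend-seasonal operator* is a pair

$$\mathcal D=(\mathcal D_t,\mathcal D_s)=(\mathrm D_t\otimes\mathrm L_t,\ \mathrm D_s\otimes\mathrm L_s)$$

of invertible, self-adjoint, separable operators on $\mathcal S(X_t)$ and $\mathcal S(X_s)$, extended by duality to $\mathcal S'(X_t)$ and $\mathcal S'(X_s)$. The factors are invertible self-adjoint pseudo-differential operators: $\mathrm D_t,\mathrm D_s$ on $\mathbb S^2$, $\mathrm L_t$ on $\mathbb R$, and $\mathrm L_s$ on $\mathbb S^1$. Their Green's functions are

$$\psi^1_p=\mathrm D_t^{-1}\delta_p,\qquad\psi^2_p=\mathrm D_s^{-1}\delta_p,\qquad\zeta_x=\mathrm L_t^{-1}\delta_x,\qquad\phi_c=\mathrm L_s^{-1}\delta_c.$$

◀

Invertibility and self-adjointness are standing assumptions in [Gui22]. Since $\mathcal D_t(\psi_p^1\otimes\zeta_x)=\delta_p\otimes\delta_x=\delta_{p,x}$, and similarly for $\mathcal D_s$, we have

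$$\mathcal D_t^{-1}\delta_{p,x}=\psi^1_p\otimes\zeta_x,\qquad\mathcal D_s^{-1}\delta_{p,c}=\psi^2_p\otimes\phi_c.\tag{4.1}$$

▶ **Definition 4.2.** For $k\in\{t,s\}$, let

$$\mathcal M_{\mathcal D_k}=\mathcal D_k^{-1}\big(\mathcal M(X_k)\big),\qquad C_{\mathcal D_k^{-1},0}=\mathcal D_k\big(C_0(X_k)\big).$$

Fix $\alpha,\beta>0$. For $H=(F,G)$ in the *search space* $\mathcal M_{\mathcal D_t}\times\mathcal M_{\mathcal D_s}$ and $(f,g)$ in $C_{\mathcal D_t^{-1},0}\times C_{\mathcal D_s^{-1},0}$, set

$$\|H\|_{\mathcal D}=\alpha\|\mathcal D_tF\|_{TV}+\beta\|\mathcal D_sG\|_{TV},\qquad\|(f,g)\|_{\mathcal D^{-1}}=\max\Big(\tfrac1\alpha\|\mathcal D_t^{-1}f\|_\infty,\tfrac1\beta\|\mathcal D_s^{-1}g\|_\infty\Big),$$

$$H(f,g)=F(f)+G(g)=\int_{X_t}\mathcal D_t^{-1}f\;d(\mathcal D_tF)+\int_{X_s}\mathcal D_s^{-1}g\;d(\mathcal D_sG).$$

The weak\* topology of the search space is the one generated by the maps $H\mapsto H(f,g)$. ◀

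By self-adjointness, this pairing is the usual action of distributions when $f$ and $g$ are Schwartz functions. We do not assume that it makes the search space a dual space, as this will come out of the proof.

## 5 The representer theorem

### 5.1 Extremal points and a polynomial

In this subsection $X$ is any space as in Section 3.

▶ **Definition 5.1.** A point of a subset $K$ of a real vector space is *extremal* in $K$ if it is not of the form $\tau y+(1-\tau)z$ with $y,z\in K$, $y\ne z$ and $0<\tau<1$. ◀

▶ **Lemma 5.2.** There is an injective Borel function $\theta:X\to[0,1]$. ◀

*Proof of Lemma 5.2.* Let $(U_k)_{k\ge1}$ be a base of open sets, and put $\theta=\sum_{k\ge1}3^{-k}\mathbf 1_{U_k}$. If $y\neq z$, there is a first $k$ for which $U_k$ contains exactly one of them. Then $|\theta(y)-\theta(z)|\ge3^{-k}-\sum_{j>k}3^{-j}>0$. ■

▶ **Lemma 5.3.** Let $A:\mathcal M(X)\to\mathbb R^n$ be linear and let $E:\mathbb R^n\to[0,\infty]$. Suppose that

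$$\mathcal J(\mu)=E(A\mu)+\|\mu\|_{TV}\tag{5.1}$$

is not identically $+\infty$. Then every extremal point of $\operatorname{argmin}\mathcal J$ is a linear combination of at most $n$ Dirac masses. ◀

*Proof of Lemma 5.3.* Let $\mu$ be such a point. The $n+1$ vectors $A\mu,A(\theta\mu),\dots,A(\theta^n\mu)$ of $\mathbb R^n$ satisfy a linear relation, whose coefficients $a_0,\dots,a_n$ we normalize by $\sum_k|a_k|=1$. Put

$$u=a_0+a_1\theta+\dots+a_n\theta^n.$$

Then $A(u\mu)=0$ and $|u|\le1$. Since $\theta$ is injective, $u$ has at most $n$ zeros. By (3.1),

$$\mathcal J\big((1\pm u)\mu\big)=E(A\mu)+\int(1\pm u)\,d|\mu|=\mathcal J(\mu)\pm\int u\,d|\mu|.$$

Neither value is below the finite minimum $\mathcal J(\mu)$, so both are equal to it. Thus $\mu$ is the midpoint of the two minimizers $(1\pm u)\mu$, and extremality gives $u\mu=0$. By (3.1), $\int|u|\,d|\mu|=0$, so $|\mu|$ vanishes outside the zeros of $u$. Hence

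$$\mu=\sum_{z:\,u(z)=0}\mu(\{z\})\,\delta_z.\qquad■$$

▶ **Remark 5.4.** There is no continuous injection of a sphere into the line, so a polynomial in one variable may seem an unlikely tool here. But $\theta$ is used only to multiply a measure and never enters a weak\* limit. Measurability is therefore enough. ◀

### 5.2 Statement and proof

▶ **Theorem 5.5 ([Gui22, Theorem 6.6]).** Assume the following.

1. $\mathcal D$ is as in Definition 4.1, and $\lambda,\alpha,\beta>0$.
2. The spaces, norms and pairing are those of Definition 4.2.
3. The pairs $(f_{i,j},g_{i,j})\in C_{\mathcal D_t^{-1},0}\times C_{\mathcal D_s^{-1},0}$, for $1\le i\le N$ and $1\le j\le M$, are linearly independent, and $\mathbf\Phi(H)=\big[H(f_{i,j},g_{i,j})\big]_{i,j}$.
4. $\mathbf Y\in\mathbb R^{N\times M}$, and $C(\mathbf Y,\cdot):\mathbb R^{N\times M}\to[0,\infty]$ is proper, convex and lower semi-continuous.

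Then

$$\mathcal V=\operatorname*{argmin}_{H\in\mathcal M_{\mathcal D_t}\times\mathcal M_{\mathcal D_s}}\big\{C(\mathbf Y,\mathbf\Phi(H))+\lambda\|H\|_{\mathcal D}\big\}\tag{5.2}$$

is non-empty, weak\* compact, and equal to the weak\* closed convex hull of its extremal points. Each extremal point can be written

$$H=\sum_{i=1}^{I_t}\gamma_{1,i}\big(\psi^1_{p_i^1}\otimes\zeta_{x_i},\,0\big)+\sum_{i=1}^{I_s}\gamma_{2,i}\big(0,\,\psi^2_{p_i^2}\otimes\phi_{c_i}\big),\qquad I_t+I_s\le NM,\tag{5.3}$$

with $\gamma_{1,i},\gamma_{2,i}\in\mathbb R$, $(p_i^1,x_i)\in\mathbb S^2\times\mathbb R$ and $(p_i^2,c_i)\in\mathbb S^2\times\mathbb S^1$. ◀

*Proof of Theorem 5.5.*

**Step I: one measure for both components.** The disjoint union $X=X_t\sqcup X_s$ is locally compact and Hausdorff, with a countable base. Define

$$\mu_H=\begin{cases}\lambda\alpha\,\mathcal D_tF&\text{on }X_t,\\ \lambda\beta\,\mathcal D_sG&\text{on }X_s,\end{cases}\qquad\qquad h_{f,g}=\begin{cases}(\lambda\alpha)^{-1}\mathcal D_t^{-1}f&\text{on }X_t,\\ (\lambda\beta)^{-1}\mathcal D_s^{-1}g&\text{on }X_s.\end{cases}$$

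By Definition 4.2, the maps $H\mapsto\mu_H$ and $(f,g)\mapsto h_{f,g}$ are linear bijections onto $\mathcal M(X)$ and $C_0(X)$ respectively, and

$$H(f,g)=\int h_{f,g}\,d\mu_H,\qquad\|\mu_H\|_{TV}=\lambda\|H\|_{\mathcal D},\qquad\|h_{f,g}\|_\infty=\lambda^{-1}\|(f,g)\|_{\mathcal D^{-1}}.$$

So $H\mapsto\mu_H$ is a weak\* homeomorphism, and by Riesz's theorem the search space is the dual of $C_{\mathcal D_t^{-1},0}\times C_{\mathcal D_s^{-1},0}$.

Put $n=NM$, identify $\mathbb R^{N\times M}$ with $\mathbb R^n$, and list the functions $h_{f_{i,j},g_{i,j}}$ accordingly as $h_1,\dots,h_n$. They are linearly independent. The objective in (5.2) equals $\mathcal J(\mu_H)$, where $\mathcal J$ is (5.1) with

$$E=C(\mathbf Y,\cdot),\qquad A\mu=\Big(\int h_k\,d\mu\Big)_{k=1}^n.$$

We may therefore study $\operatorname{argmin}\mathcal J$ in place of $\mathcal V$.

**Step II: existence and the convex hull.** If $b\in\mathbb R^n$ is orthogonal to the range of $A$, then $\sum_kb_kh_k(z)=b\cdot A\delta_z=0$ for all $z\in X$, so $b=0$. Thus $A$ is onto. Since $E$ is proper, $m=\inf\mathcal J$ is finite.

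The map $A$ is weak\* continuous, and $\|\cdot\|_{TV}$ is a supremum of weak\* continuous linear forms. Hence $\mathcal J$ is convex and weak\* lower semi-continuous. Moreover $\mathcal J\ge\|\cdot\|_{TV}$. By Banach–Alaoglu, the nested non-empty convex sets $\{\mathcal J\le r\}$, $r>m$, are weak\* compact. Their intersection $\operatorname{argmin}\mathcal J$ is then non-empty, convex and weak\* compact. By Krein–Milman, it is the weak\* closed convex hull of its extremal points.

**Step III: the knots.** If $H$ is extremal in $\mathcal V$, then $\mu_H$ is extremal in $\operatorname{argmin}\mathcal J$. By Lemma 5.3, it is a combination of $I_t$ Dirac masses in $X_t$ and $I_s$ Dirac masses in $X_s$, with $I_t+I_s\le NM$. Apply $(\lambda\alpha)^{-1}\mathcal D_t^{-1}$ to the first group and $(\lambda\beta)^{-1}\mathcal D_s^{-1}$ to the second. By (4.1), this gives (5.3). ■

▶ **Remark 5.6.** Linear independence served only to show that $\inf\mathcal J<\infty$. It can be dropped whenever the objective is finite at some point. ◀

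### 5.3 Application to point samples

We return to the buoys and recover [Gui22, Corollary 6.9]. For a period $T>0$, let $\mathrm P_T(x)=(\cos(2\pi x/T),\sin(2\pi x/T))$.

▶ **Corollary 5.7.** Keep assumptions 1 and 2 of Theorem 5.5. Suppose that $C_{\mathcal D_t^{-1},0}$ and $C_{\mathcal D_s^{-1},0}$ contain the Dirac masses of $X_t$ and $X_s$ respectively. Then, for any $p_1,\dots,p_N\in\mathbb S^2$, $x_1,\dots,x_M\in\mathbb R$ and $\mathbf Y\in\mathbb R^{N\times M}$, the conclusions of Theorem 5.5 hold for the set of minimizers of

$$(F,G)\mapsto\sum_{i,j}\big(\mathbf Y_{i,j}-F(\delta_{p_i,x_j})-G(\delta_{p_i,\mathrm P_T(x_j)})\big)^2+\lambda\|(F,G)\|_{\mathcal D}.$$

◀

*Proof of Corollary 5.7.* Take $(f_{i,j},g_{i,j})=(\delta_{p_i,x_j},\delta_{p_i,\mathrm P_T(x_j)})$ and the square loss. The objective is finite at $(0,0)$, so Remark 5.6 applies. ■

## 6 Conclusions & Outlook

After a change of variables and the usual compactness argument, the seasonal-trend representer theorem rests on two facts of algebra: $n+1$ vectors of $\mathbb R^n$ are linearly dependent, and a non-zero polynomial of degree at most $n$ has at most $n$ roots. The trend and the season share one bound on their knots because they share one polynomial. We close with two comments on scope.

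1. The number of components plays no role. A model with several trends or several periods, each with its own invertible operator, only adds pieces to the disjoint union in Step I.
2. We have not treated operators with a null space, nor revisited the discretization results of [Gui22, Chapters 7 and 8].
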